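# An elementary proof of the quadratic bound for a continuous bilevel knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the theorem of Carvalho, Lodi and Marcotte that the continuous bilevel knapsack problem with interdiction constraints, in which the leader minimizes the follower's profit, can be solved with $O(n^2)$ arithmetic operations in the worst case. The algorithm consists of greedy filling and insertion sort. Its analysis is self-contained and needs neither the duality theorem of linear programming nor linear-time median selection.

**Keywords—** Bilevel programming, Continuous knapsack problem, Interdiction, Insertion sort.

## 1 Model

Knapsack interdiction is hard when decisions are binary (see Caprara et al. [4]), but becomes tractable when both players may take fractions of items. Each of $n$ items has a profit $p_i$, an interdiction cost $v_i$ and a weight $w_i$. The leader and the follower have budgets $C_u\ge 0$ and $C_l\ge 0$, and the problem reads

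$$
(CBK)\qquad \min\{F(x):\ x\in[0,1]^n,\ v\cdot x\le C_u\},
$$

where

$$
F(x)=\max\{p\cdot y:\ 0\le y\le \mathbf 1-x,\ w\cdot y\le C_l\}.
$$

The leader thus removes a fraction $x_i$ of item $i$, and the follower packs what remains as profitably as possible. We take $p,v,w$ positive until Section 3, where zeros are allowed. Running times count arithmetic operations and comparisons.

Carvalho, Lodi and Marcotte [5, Theorem 2] solve CBK in $O(n^2)$ time. They guess the follower's critical item and show, through two lemmas, that the constraints enforcing this guess can be dropped. The simplest proof we know is that of Weninger [10, Section 2], who replaces these lemmas by strong duality and an analysis of the breakpoints of the Lagrangian bound. Fischer and Woeginger [7] state the better bound $O(n\log n)$. We do not reprove that bound, and we have not been able to consult their proof.

Both [5] and [10] arrive at $n+1$ continuous knapsacks and solve each from scratch. Sorting each one separately would cost $O(n^2\log n)$, so they call a linear-time knapsack algorithm [1]. This is a prune-and-search procedure whose worst-case guarantee rests on a second recursive algorithm, linear-time median selection [3].

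We observe that this machinery is unnecessary. Over the whole sequence of knapsacks, the leader's preference between two items reverses at most once, so one list, repaired by insertion sort, serves them all. Moreover, the lemma that justifies greedy filling also supplies the right multiplier, which removes strong duality and the breakpoint analysis. What remains is that lemma, one chain of inequalities and a count of swaps, with no imported result.

The ingredients are not new. The greedy rule is Dantzig's [6], and the reduction to $n+1$ knapsacks is that of [5], in the Lagrangian form of [10]. Re-sorting moving keys by insertion is familiar from collision detection [2], and the $O(n^2)$ bound on crossings of affine ratios is used for parametric knapsacks in [8]. Our contribution is to combine them into an elementary proof of the quadratic bound.

## 2 A greedy algorithm

Both players use the same rule. Given a list $L$ of the items, sizes $b>0$, bounds $u\ge0$ and a capacity $C\ge0$, the procedure $\mathrm{Fill}(L,b,u,C)$ scans $L$ and sets

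$$
z_i=\min\{u_i,\ (\text{capacity still unused})/b_i\}.
$$

It takes $O(n)$ time. Its output lies in $Z=\{z:\ 0\le z\le u,\ b\cdot z\le C\}$. We write $s^+=\max\{s,0\}$.

**Lemma 1** *Let $a\ge 0$. For every $z\in Z$ and $t\ge0$,*

$$
a\cdot z\ \le\ tC+\sum_{i=1}^n (a_i-tb_i)^+u_i. \tag{1}
$$

*If $L$ is in nonincreasing order of $a_i/b_i$, then $z=\mathrm{Fill}(L,b,u,C)$ gives equality for some $t\in\{a_1/b_1,\dots,a_n/b_n,0\}$. In particular, this $z$ maximizes $a\cdot z$ over $Z$.*

**Proof.** Inequality (1) follows term by term from

$$
a\cdot z=t\,(b\cdot z)+\sum_{i=1}^n(a_i-tb_i)z_i .
$$

Now let $z$ be the output of Fill. If $z=u$, then $t=0$ gives equality. Otherwise, let $k$ be the first item of $L$ with $z_k<u_k$, and take $t=a_k/b_k$. Item $k$ exhausts the capacity, so $b\cdot z=C$. Items with $a_i>tb_i$ precede $k$ and have $z_i=u_i$. Items with $a_i<tb_i$ follow $k$ and have $z_i=0$. Hence every term attains its bound. □

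Let $r_i=p_i/w_i$, number the items so that $r_1\ge\dots\ge r_n$, and put $r_{n+1}=0$. The algorithm is shown in Figure 1. By *insertion sort* we mean the usual procedure: for each position from the second to the last, swap the item found there with its left neighbor for as long as that neighbor exists and has a strictly smaller key.

> **Algorithm Sweep**
>
> 1. $L:=(1,\dots,n)$
> 2. **for** $c=1,\dots,n+1$ **do**
> 3. &emsp; insertion-sort the current list $L$ by the keys $(p_i-r_cw_i)/v_i$
> 4. &emsp; $x^c:=\mathrm{Fill}(L,\ v,\ \mathbf 1,\ C_u)$
> 5. &emsp; $y^c:=\mathrm{Fill}((1,\dots,n),\ w,\ \mathbf 1-x^c,\ C_l)$
> 6. **return** a pair $(x^c,y^c)$ with the smallest value $p\cdot y^c$

Figure 1: The list $L$ is carried over from each iteration to the next.

**Theorem 1** *Algorithm Sweep returns an optimal solution of CBK.*

**Proof.** Each $x^c$ is feasible for the leader. By Lemma 1, $y^c$ is an optimal reply, so $p\cdot y^c=F(x^c)$. Put

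$$
B_c(x)=r_cC_l+\sum_{i=1}^n(p_i-r_cw_i)^+(1-x_i).
$$

Lemma 1, applied to the follower, says that for each $x$ we have $F(x)\le B_c(x)$ for all $c$, with equality for some $c$.

After Step 3, the list $L$ is also in nonincreasing order of $(p_i-r_cw_i)^+/v_i$. So Lemma 1, applied to the leader with $a_i=(p_i-r_cw_i)^+$, says that $x^c$ minimizes $B_c$ among feasible interdictions.

Take any feasible $x$, and choose $c$ with $B_c(x)=F(x)$. Then

$$
F(x^c)\ \le\ B_c(x^c)\ \le\ B_c(x)\ =\ F(x).
$$

The best of the $x^c$ is therefore optimal. □

A single execution of Step 3 may take quadratic time. We now show that the same bound holds for all of them together.

**Theorem 2** *Algorithm Sweep solves CBK in $O(n^2)$ time in the worst case.*

**Proof.** Fix two items $i$ and $j$. Their key difference at iteration $c$ is

$$
d_c=\Big(\frac{p_i}{v_i}-\frac{p_j}{v_j}\Big)-r_c\Big(\frac{w_i}{v_i}-\frac{w_j}{v_j}\Big),
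$$

which is monotone in $c$ because $r_c$ is. Item $i$ overtakes $j$ only when $d_c>0$, and $j$ overtakes $i$ only when $d_c<0$. These two events alternate, and a monotone sequence changes sign at most once. Hence $i$ and $j$ are swapped at most twice, and the whole run makes at most $n(n-1)$ swaps.

Each comparison in Step 3 either causes a swap or ends the treatment of a position. Apart from its swaps, each of the $n+1$ iterations therefore takes $O(n)$ time. The initial numbering of the items takes $O(n^2)$ time, again by insertion sort. □

**Example 1** *Take the first instance of [5, Example 1]: $p=(10,8,6)$, $v=(3,1,1)$, $w=(4,4,4)$, $C_u=2$ and $C_l=3$. Table 1 shows the run, which makes two swaps. The optimal value is $20/3$, attained at $x=(2/3,0,0)$.*

| $c$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $r_c$ | $5/2$ | $2$ | $3/2$ | $0$ |
| keys | $(0,-2,-6)$ | $(2/3,0,-2)$ | $(4/3,2,0)$ | $(10/3,8,6)$ |
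| $L$ | $(1,2,3)$ | $(1,2,3)$ | $(2,1,3)$ | $(2,3,1)$ |
| $x^c$ | $(2/3,0,0)$ | $(2/3,0,0)$ | $(1/3,1,0)$ | $(0,1,1)$ |
| $F(x^c)$ | $20/3$ | $20/3$ | $43/6$ | $15/2$ |

Table 1: The iterations of Algorithm Sweep.

It is remarked in [5] that reoptimization is not trivial, because the leader's preferences change with the critical item. The proof of Theorem 2 shows that these changes are cheap when counted over the whole run.

## 3 Generalization

Theorems 1 and 2 extend to nonnegative $p,v,w$. First delete each item with $p_i=0$, setting $x_i=y_i=0$, since it does not affect $F$. Then delete each item with $v_i=0$, setting $x_i=1$ and $y_i=0$, since interdicting it is free and cannot increase $F$.

Number the remaining items with $w_i=0$ first, let Step 5 give them their full bound $1-x_i^c$, and skip their indices in the loop over $c$. In the proof of Lemma 1, such an item is never $k$, and its term attains its bound because $a_i>0=tb_i$ and $z_i=u_i$. The rest of the argument is unchanged.

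Carvalho, Lodi and Marcotte [5, Section 3] also discuss a variant in which the leader has an arbitrary linear objective, which they treat by multidimensional search [9]. We make no claim about that variant: the chain of inequalities in Theorem 1 uses the fact that the leader minimizes the follower's profit.

## References

[1] E. Balas, E. Zemel. An algorithm for large zero-one knapsack problems. *Operations Research* **28**: 1130–1154, 1980.

[2] D. Baraff. Dynamic simulation of non-penetrating rigid bodies. Ph.D. thesis, Cornell University, 1992.

[3] M. Blum, R.W. Floyd, V. Pratt, R.L. Rivest, R.E. Tarjan. Time bounds for selection. *Journal of Computer and System Sciences* **7**: 448–461, 1973.

[4] A. Caprara, M. Carvalho, A. Lodi, G.J. Woeginger. Bilevel knapsack with interdiction constraints. *INFORMS Journal on Computing* **28**: 319–333, 2016.

[5] M. Carvalho, A. Lodi, P. Marcotte. A polynomial algorithm for a continuous bilevel knapsack problem. Report DS4DM-2017-006, 2017.

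[6] G.B. Dantzig. Discrete-variable extremum problems. *Operations Research* **5**: 266–288, 1957.

[7] D. Fischer, G.J. Woeginger. A faster algorithm for the continuous bilevel knapsack problem. *Operations Research Letters* **48**: 784–786, 2020.

[8] M. Holzhauser, S.O. Krumke. An FPTAS for the knapsack problem with parametric weights. arXiv:1703.06048, 2017.

[9] N. Megiddo. Linear programming in linear time when the dimension is fixed. *Journal of the ACM* **31**: 114–127, 1984.

[10] N. Weninger. A simple $(2+\epsilon)$-approximation for knapsack interdiction. arXiv:2604.21877, 2026.
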